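# Exponential lower bounds for lift-and-project pivoting with general two-term disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kis extended the procedure of Balas and Perregaard, which improves a lift-and-project cut by pivoting in the LP simplex tableau, to general two-term disjunctions. We construct programs with $n$ variables and one disjunction on which this procedure, with its standard normalization, makes $2^{\Omega(n)}$ pivots under every pivot rule, although a single pivot in the cut generating linear program gives a nearly optimal cut. Finding any basis in which the procedure would stop is PLS-complete. On a second family of programs, reaching a nearly optimal cut is possible but takes $2^{\Omega(n)}$ pivots even if non-improving pivots are allowed, provided that every basis visited yields a tableau cut separating the LP optimum.

**Keywords** Disjunctive programming, Lift-and-Project cuts, pivot rules, lower bounds.

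## 1 Introduction

We study the disjunctive program

$$(DP)\qquad \min\{cx \mid Ax\ge b,\ x\ge 0,\ \ d^1x\ge d^1_0\ \vee\ d^2x\ge d^2_0\},$$

where $A\in\mathbb R^{m\times n}$. Let $\hat x$ be an optimal basic solution of the LP relaxation that violates both terms. A most violated lift-and-project cut can be computed from the *Cut Generating Linear Program* (CGLP) of Balas, Ceria and Cornuéjols [2]. For the disjunction $x_i\le 0\vee x_i\ge 1$, Balas and Perregaard [4] showed that CGLP can be solved by pivoting in the tableau of the LP relaxation (the *small tableau*), where one pivot may do the work of many CGLP pivots.

Kis [8] carried their procedure over to arbitrary two-term disjunctions. He also showed that it can stop early, because an optimal cut need not come from any basis of the small tableau. The difference between the two classes of cuts is also studied by Andersen, Cornuéjols and Li [1], Balas and Kis [3], and Balas and Serra [5]. These results concern which cuts the small tableau contains. They leave open whether a suitable pivot rule would stop quickly, or would quickly find a good cut when one is within reach. We show that neither is possible in general. We know of no earlier superpolynomial lower bound for this procedure that holds for all pivot rules.

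**Main results.** Violations are measured with the normalization of [4, 8], in which the CGLP multipliers sum to one.

- Finding a separating basis with no improving pivot is PLS-complete (Theorem 1), although CGLP itself is solvable in polynomial time.
- There are programs on which every run makes $2^{\Omega(n)}$ pivots (Theorem 2). The last cut closes almost the whole gap between the LP relaxation and (DP), and each earlier cut closes almost none of it. One CGLP pivot gives a cut with the same guarantees as the last one. Exchanging up to $q$ variables at a time still takes $2^{\Omega(n/q)}/q$ steps, if the violation never drops below its initial value.
- There are programs on which a nearly optimal cut is reachable, but every pivot sequence that reaches it through tableau cuts separating $\hat x$ has length $2^{\Omega(n)}$ (Theorem 3). This covers rules that make non-improving pivots.

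All these programs have $O(n)$ constraints, and hence $2^{O(n)}$ bases, so the bounds $2^{\Omega(n)}$ are tight up to the constant in the exponent. For split disjunctions, in contrast, a quasi-polynomial pivot sequence to an optimal cut always exists (Proposition 1).

The main tool is an embedding of local search for Max-Cut into the small tableau. That local search problem is PLS-complete by Schäffer and Yannakakis [12]. Graphs of linear size on which all improving runs from a given start are exponentially long are due to Monien and Tscheuschner [10] and Michel and Scott [9]. Papp [11] gives hard instances of quadratic binary optimization for moves of any fixed size. We construct our own graphs because we must also control non-improving moves.

**The structure of the paper.** Section 2 recalls the procedure. Section 3 gives the embedding and proves PLS-completeness. Section 4 bounds the number of pivots, and Section 5 treats non-improving pivots.

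**Notation and terminology.** We view the $m+n$ structural and surplus variables as affine functions $s_j$ of $x$, and call them *rows*. A basis is identified with its set $N$ of $n$ nonbasic rows, and need not be feasible. A *pivot* exchanges one element of $N$. Put

$$g_t=d_0^t-d^tx\quad(t=1,2),\qquad \sigma=(g_1+g_2)/2,\qquad \delta=(g_1-g_2)/2 .$$

A point violates the disjunction if and only if $|\delta|<\sigma$ there. A basis is *admissible* if its basic solution violates the disjunction. The *gap* is the difference between the optimum values of (DP) and its LP relaxation.

## 2 Preliminaries

### 2.1 Tableau cuts and their violation

A solution of CGLP consists of multipliers $u,v,u_0,v_0\ge0$ with total sum one such that

$$\sum_j u_js_j-u_0g_1=\sum_j v_js_j-v_0g_2 \tag{1}$$

holds identically. If $C$ is the function in (1), the cut is $C\ge0$ and its *violation* is $-C(\hat x)$. We write OPT for the largest violation.

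Let $N$ be admissible, with basic solution $z$, and write $g_t=g_t(z)+\sum_{j\in N}g_{tj}s_j$. The *tableau cut* of $N$, formula (16) of [8], is

$$\sum_{j\in N}\max_{t=1,2}\{-g_{tj}/g_t(z)\}\,s_j\ge1. \tag{2}$$

Theorem 1 of [8] associates a basic solution of CGLP with this cut. We denote its violation by $\mathrm{viol}(N)$, and call $N$ *separating* if $\mathrm{viol}(N)>0$. The following lemma restates that correspondence in a symmetric form.

**Lemma 1** *Suppose that $|\lambda|<1$ and $\delta-\lambda\sigma=\sum_jw_js_j$, and let*

$$C=\sum_j|w_j|s_j-\sigma+\lambda\delta. \tag{3}$$

*Then CGLP has a solution whose cut is equivalent to $C\ge0$ and whose violation is $-C(\hat x)/(2+2\|w\|_1)$. If $N$ is admissible, $\lambda=\delta(z)/\sigma(z)$, and $w$ is supported on $N$, then this is the solution associated with $N$.*

**Proof** Take $u_j=|w_j|+w_j$, $v_j=|w_j|-w_j$, $u_0=1-\lambda$ and $v_0=1+\lambda$. Since

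$$(1-\lambda)g_1=(\sigma-\lambda\delta)+(\delta-\lambda\sigma),\qquad (1+\lambda)g_2=(\sigma-\lambda\delta)-(\delta-\lambda\sigma), \tag{4}$$

both sides of (1) equal $C$. It remains to divide the multipliers by their sum $2+2\|w\|_1$.

In the admissible case $u_0g_1(z)=v_0g_2(z)=-C(z)>0$. As $\min\{u_j,v_j\}=0$, the coefficient of $s_j$ in $C$, expressed in the rows of $N$, is $\max\{-u_0g_{1j},-v_0g_{2j}\}$. Thus the cut is (2), and the multipliers are those of [8]. □

### 2.2 Pivoting in the small tableau

The *procedure* is Algorithm 1 of [8], with the column selection and normalization of Section 4.2 of that paper. It starts in the optimal LP basis and pivots to admissible bases of strictly larger violation.

It only examines rows $i$ for which $u_i$ or $v_i$ has negative reduced cost, but this excludes no improving pivot. Indeed, the new CGLP solution uses only rows in $N\cup\{i\}$, and the multipliers of the rows in $N$ have nonnegative reduced costs [8, Corollary 2]. Hence the *runs* of the procedure, over all pivot rules, are exactly the maximal sequences of improving pivots through admissible bases.

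For comparison, we record a consequence of known results for split disjunctions.

**Proposition 1** *For a split disjunction, every separating basis is joined to a basis of violation OPT by $(m+n)^{O(\log(m+n))}$ pivots along which the violation never decreases.*

**Proof** Kalai proved that in a $d$-polytope with at most $f$ facets and a generic linear objective, every vertex is joined to the optimum by a monotone path of length at most $2f^{\log_2d+1}$; see [13, Theorem 3.10]. Apply this to a lexicographic perturbation of CGLP, starting from the associated basis. We get a path of feasible CGLP bases with positive, nondecreasing violation, ending in an optimal one.

In each of these bases $u_0,v_0>0$. No pair $u_j,v_j$ is basic, since the basic solution would then be $u_j=v_j=1/2$. So the other basic multipliers belong to a set $N$ of $n$ rows. These rows, together with $g_1,g_2$, span all affine functions. By (1) and (4), so do these rows together with $\sigma$. For a split, $\sigma$ is a positive constant. Therefore $N$ is an admissible basis with the same violation. Consecutive sets $N$ are equal or one pivot apart. □

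## 3 Correspondence between bases and partitions of a graph

### 3.1 The construction

Take a loopless graph with edge set $E$ and positive integer weights $\rho_e$. It has a set $V$ of $p\ge1$ *free* vertices, and possibly some *fixed* vertices. Let $\xi^\emptyset$ be a 0/1 vector on the vertices, the *starting partition*. For $S\subseteq V$, let $\xi^S$ be obtained by flipping the vertices of $S$.

Put $\chi_i=1-2\xi^\emptyset_i$ and $\chi(S)=\sum_{i\in S}\chi_i$. For $e=ij$ let

$$\ell_e(S)=\xi^S_i+\xi^S_j-1=\ell_e(\emptyset)+\chi(e\cap S).$$

Then $\Phi(S)=\sum_e\rho_e|\ell_e(S)|$ is the weight of the uncut edges. We also fix a function $f(S)=f_0+\sum_{i\in S}f_i$, with $|f_0|\le p$ and $|f_i|\le1$ for $i\in V$.

For a rational $0<\theta\le1/10$, set

$$\kappa=1+\theta,\quad W=\frac1\theta,\quad R=\frac{5p}{\theta^2},\quad \eta=\frac{\theta^2}{R(\rho(E)+1)},\quad \gamma=\frac\eta{10}.$$

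We will often use the bounds $\eta(p+R\rho(E))\le\theta^2$ and $\eta p\le\theta^4/5$.

Let $n=p+|E|+2$. We work in $\mathbb R^{n+1}$ with coordinates $a_1,a_2,h$, $y_i$ $(i\in V)$ and $t_e$ $(e\in E)$, and abbreviate

$$a=a_1+a_2,\quad H=Wh,\quad T_e=R\rho_et_e,\quad T=\sum_eT_e,\quad Y=\sum_iy_i.$$

Define the linear forms

$$
\begin{aligned}
\sigma&=\kappa(a-H),\\
\delta&=a_1-a_2+\eta\Big(\sum_i\chi_iy_i+\sum_e\ell_e(\emptyset)T_e\Big),\\
\bar y_i&=\sigma+\sum_{e\ni i}T_e-y_i\qquad(i\in V),\\
\omega&=a+2T+\gamma\Big(\sum_if_iy_i-f_0\kappa H\Big).
\end{aligned}\tag{5}
$$

The program lives on the hyperplane $\omega=1$, whose equation we use to eliminate $a_2$. Its variables are $a_1,h,y,t\ge0$, and its constraints are $a_2\ge0$ and $\bar y_i\ge0$. The disjunction is $\sigma+\delta\le0\ \vee\ \sigma-\delta\le0$, and the objective is

$$cx=\kappa H+2\theta T+\theta^2(a_1+Y).$$

The rows $a_1,a_2,h$ are modelled on Example 1 of [8], and the other rows encode the graph. The unique LP optimum is $\hat x=0$. There $a_2=1$, $\bar y_i=\sigma=\kappa$ and $\delta=-1$, so $\hat x$ is nondegenerate and violates the disjunction.

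Wherever all rows are nonnegative, $y_i+\bar y_i+\kappa H\le\kappa a+T$, and hence $\omega\ge(a+T)/2$. So the LP relaxation is bounded, and its points satisfy

$$a+T\le2,\qquad y_i,\ \bar y_i,\ \kappa H\le3,\qquad a+2T\ge1-\theta^4. \tag{6}$$

### 3.2 The admissible bases

**Lemma 2** *Among the equations $T_e=0$, $y_i=0$ and $y_i=1+\sum_{e\ni i}T_e$, choose $p+|E|$ that have a unique common solution. Then $\sum_i|y_i|\le p$, and one of the following holds:*

*(i) all equations $T_e=0$ are chosen, together with exactly one equation for each $i\in V$;*

*(ii) $T\le-1$.*

**Proof** At least one equation is chosen for each $i$. Let $F$ be the set of vertices with two chosen equations, and $K$ the set of edges whose equation is not chosen. Then $|F|=|K|$. If $F=\emptyset$, we are in case (i), and $y$ is a 0/1 vector. Otherwise the system

$$\sum_{e\in K,\ e\ni i}T_e=-1\qquad(i\in F)$$

is nonsingular. It splits into square blocks, one for each component $U$ of the graph that $K$ induces on $F$. The block of $U$ has $|U|$ edges, and at least $|U|-1$ of them lie inside $U$. There are two cases.

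- All of them lie inside $U$. Then $|U|\ge2$, and adding the equations shows that the $T_e$ of the block sum to $-|U|/2\le-1$.
- The block is a spanning tree of $U$ plus an edge $e'$ with one end in $U$. Let $U_0,U_1$ be the colour classes of the tree, where $U_0$ contains that end. Adding the equations of $U_0$ shows that the block sums to $-|U_0|\le-1$. Subtracting those of $U_1$ gives $T_{e'}=|U_1|-|U_0|$.

This proves (ii). Finally, $y_i=0$ on $F$, and the edges $e'$ are the only edges of $K$ that meet $V\setminus F$. Hence $\sum_i|y_i|\le p-|F|+\sum_{e'}|T_{e'}|\le p$. □

For $S\subseteq V$ and $k\in\{-1,0,1\}$, let $N_k(S)$ consist of all $t_e$, the $y_i$ with $i\notin S$, the $\bar y_i$ with $i\in S$, and the pair

$$\{a_1,h\}\ \text{ if }k=-1,\qquad \{a_1,a_2\}\ \text{ if }k=0,\qquad \{a_2,h\}\ \text{ if }k=1.$$

The optimal LP basis is $N_{-1}(\emptyset)$.

**Lemma 3** *The admissible bases are the sets $N_{\pm1}(S)$ for all $S\subseteq V$, and the sets $N_0(S)$ with $f(S)>0$.*

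**Proof** Rescaling the basic solution gives the following criterion. A set $N$ of $n$ rows is an admissible basis if and only if the equations $s=0$ $(s\in N)$ and $\sigma=1$ have a unique solution $Z$, and

$$\omega(Z)>0,\qquad |\delta(Z)|<1. \tag{7}$$

Suppose that $Z$ exists and is unique. Then $N$ contains at most two of $a_1,a_2,h$. It contains at most $p+|E|$ other rows, because these lie in the span of $\sigma,y,t$. Both bounds are therefore attained, and Lemma 2 applies. Moreover, $(a,\kappa H)$ equals $(1/\kappa,0)$ if $h\in N$, and $(0,-1)$ otherwise.

In case (ii) we get $\omega(Z)\le1-2+2\gamma p<0$. In case (i), $N=N_k(S)$ for some $k$ and $S$, $T=0$, and $y$ is the incidence vector of $S$. Then

$$\omega(Z)=1/\kappa+\gamma\sum_{i\in S}f_i>0\quad(k=\pm1),\qquad \omega(Z)=\gamma f(S)\quad(k=0).$$

Also $\delta(Z)=k/\kappa+\eta\chi(S)$, which lies in $(-1,1)$. □

### 3.3 The strength of the cuts

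With $\lambda=k/\kappa+\eta\chi(S)$, substitution in (5) gives

$$\delta-\lambda\sigma=(1-k)a_1-(1+k)a_2+kH+\eta\Big(\sum_{i\notin S}\chi_iy_i-\sum_{i\in S}\chi_i\bar y_i+\sum_e\ell_e(S)T_e\Big). \tag{8}$$

By Lemma 1, this yields a CGLP solution, whether or not $N_k(S)$ is admissible. Its cut is $C_k(S)\ge0$, where

$$
\begin{aligned}
C_k(S)&=a-k(a_1-a_2)+|k|H+\eta\Lambda_S-\sigma+\lambda\delta,\\
\Lambda_S&=\sum_{i\notin S}y_i+\sum_{i\in S}\bar y_i+\sum_e|\ell_e(S)|T_e,
\end{aligned}\tag{9}
$$

and its violation is

$$\mathrm{viol}_k(S)=\frac{\theta(1-k/\kappa)-\eta(\kappa|S|-\chi(S))}{2\big(3+|k|W+\eta(p+R\Phi(S))\big)}. \tag{10}$$

**Lemma 4** *For all $S,S'\subseteq V$:*

*(i) $0<\mathrm{viol}_1(S)<\theta^2/2<\mathrm{viol}_{-1}(S)\le\theta^2<(1-\theta)\theta/6\le\mathrm{viol}_0(S)$.*

*(ii) If $\Phi(S')<\Phi(S)$, then $\mathrm{viol}_{-1}(S')>\mathrm{viol}_{-1}(S)$.*

*(iii) Added alone to the LP relaxation, $C_0(S)\ge0$ closes at least a fraction $1-\theta$ of the gap, and $C_{\pm1}(S)\ge0$ closes at most a fraction $3\theta$.*

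**Proof** Part (i) follows from (10), since $0\le\eta(\kappa|S|-\chi(S))\le3p\eta\le\theta^4$ and $\eta(p+R\Phi(S))\le\theta^2$.

For (ii), let $\beta=\theta(1+1/\kappa)$, and let $2D$ be the denominator of $\mathrm{viol}_{-1}(S)$. Then $D\le1.4/\theta$, so $\beta R>3pD$. As $\Phi$ is integral,

$$2\,\mathrm{viol}_{-1}(S')\ge\frac{\beta-3p\eta}{D-\eta R}>\frac\beta D\ge2\,\mathrm{viol}_{-1}(S).$$

For (iii), note that the LP optimum value is zero. By (6), $\Lambda_S\le5p$ and $|\delta|\le3$ on the LP relaxation. Hence $C_0(S)\ge0$ implies $\kappa H\ge\theta a-8p\eta$, and so

$$cx\ge\theta(a+2T)-2\theta^4\ge\theta-3\theta^4.$$

The point with $a_1=0$, $y=0$, $t=0$ and $\kappa H=\theta a_2$ has $\sigma+\delta=0$. It is feasible for (DP) and has value at most $\theta+\theta^3$. Thus the gap lies in $[\theta-3\theta^4,\theta+\theta^3]$, which proves the first claim.

For $k=\pm1$, take $y=0$, $t=0$, $\kappa H=\theta^2$ and $(a_1,a_2)=((1-k)/2,(1+k)/2)$. All rows are nonnegative there. Since $\kappa+1/\kappa-2=\theta^2/\kappa$, we get $C_k(S)\ge\theta^2-\eta p>0$. Dividing this point by $\omega\ge1-\theta^4$ gives a point of the LP relaxation that satisfies the cut and has value at most $2\theta^2/(1-\theta^4)$. The second claim follows. □

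Next we bound OPT. The bound is stated for a general point, because Section 5 needs it at a point other than $\hat x$.

**Lemma 5** *Let $X\in\mathbb R^{n+1}$ be a point at which all rows are nonnegative, $\Gamma:=\sigma-a>0$, $|\delta|\le\bar y_i$ for all $i$, and $|\kappa(a_1-a_2)-\delta|\le W\Gamma/3$. Then $-C(X)\le\Gamma/6$ for every solution of CGLP. In particular, $\mathrm{OPT}\le\theta/6$.*

**Proof** If $u_0+v_0=0$, then $C(X)\ge0$. Otherwise rescale the solution so that $u_0=1-\lambda$ and $v_0=1+\lambda$, and put $w=(u-v)/2$. By (1) and (4), $\delta-\lambda\sigma=\sum_jw_js_j$. Since $u_j+v_j\ge2|w_j|$, the rescaled cut function is at least (3) at $X$, and the multipliers sum to at least $2+2\|w\|_1$.

Let $\lambda'$ be $\lambda$ plus the sum of the $w_j$ over the rows $\bar y_i$. Comparing coefficients, the entries of $w$ for $a_1,a_2,h$ are $1-\kappa\lambda'$, $-1-\kappa\lambda'$ and $\kappa\lambda'W$. So the multipliers sum to at least $6+2W|\lambda'|$. The rows $\bar y_i$ contribute at least $|\lambda'-\lambda||\delta|$ to (3). Hence the negative of (3) at $X$ is at most

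$$\sigma-a+\lambda'\big(\kappa(a_1-a_2)-\delta\big)\le\Gamma(1+W|\lambda'|/3).$$

Dividing the two bounds proves the claim. At $\hat x$ the assumptions hold with $\Gamma=\theta$. □

Our first result concerns the class PLS of polynomial local search problems [7].

**Theorem 1** *The following problem is PLS-complete. Given a rational program (DP) and an admissible optimal basis of its LP relaxation, find a separating basis from which no pivot leads to an admissible basis of larger violation.*

**Proof** The given basis is separating. Violations are rationals of polynomial size, and all neighbours of a basis can be evaluated in polynomial time. So the problem is in PLS.

By [12], it is PLS-complete to find a partition of a graph with positive integer weights whose cut weight cannot be increased by flipping one vertex. Apply our polynomial-time construction with all vertices free, $\theta=1/10$ and $f\equiv-1$. The separating bases are the sets $N_{\pm1}(S)$. By Lemma 4(i), $N_1(S)$ has the better neighbour $N_{-1}(S)$, so every solution has the form $N_{-1}(S)$. Flipping one vertex is a pivot. Hence, by Lemma 4(ii), $\xi^S$ is a locally optimal partition. □

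## 4 Lower bounds on the number of pivots

### 4.1 A graph without shortcuts

Call $S\subseteq V$ *good* if $\Phi(S)\le\Phi(\emptyset)$. The graph below behaves like a train of gears in which each wheel must turn three times as fast as the previous one.

**Lemma 6** *Let $r,q\ge1$ be integers, and put $K_r=3^{r+1}-2r-3\ge3^r$. There are a graph with $O(qr)$ vertices and edges and with weights $O(q3^r)$, a starting partition, and a set $S^*$ such that:*

*(i) $\Phi(\emptyset)-\Phi(S^*)=2K_r$, and every good set other than $S^*$ admits a flip that decreases $\Phi$.*

*(ii) If $S,S'$ are good and $|S\triangle S'|\le q$, then $|\Phi(S)-\Phi(S')|\le2|S\triangle S'|$, with equality when $|S\triangle S'|=1$.*

**Proof** *Wheels.* Let $L=2q+5$. A *wheel* is a cycle on $\mathbb Z_L$. Since $L$ is odd, a partition $\xi$ of a wheel has $U(\xi)\ge1$ uncut edges. For $\varphi\in\mathbb Z$, let $\xi(\varphi)$ assign to each vertex the parity of its representative in $[\varphi,\varphi+L-1]$. We call this *position* $\varphi$. It depends only on $\varphi$ modulo $2L$.

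The $2L$ positions are exactly the partitions with $U=1$. The uncut edge of $\xi(\varphi)$ is $\{\varphi-1,\varphi\}$, and both its ends have the parity of $\varphi$. For $0\le d\le L$, positions $\varphi$ and $\varphi+d$ differ in $d$ vertices.

*Coupling two wheels.* For even $i$, let $B_i(\xi,\xi')$ be the number of $\alpha\in\mathbb Z_L$ with $\xi_{\alpha-1}=\xi_\alpha=\xi'_{3\alpha+i-1}$. If the two wheels are in positions $\varphi,\varphi'$, only $\alpha=\varphi$ can count. Writing $D=\varphi'-3\varphi$, we obtain

$$B_i=1\ \text{ if }D\in[i,i+L-1]\pmod{2L},\qquad B_i=0\ \text{ otherwise}.$$

In particular, $B_6+B_{1-L}=0$ if and only if $D\in\{1,\dots,5\}$ modulo $2L$. For $D=1,\dots,5$ the function

$$Q=B_{-1-L}+B_{3-L}+B_{5-L}+B_{7-L}-B_2-B_4$$

takes the values $3,2,1,0,-1$, that is, $Q=4-D$.

*The graph.* Take wheels $0,\dots,r$. Wheel $0$ is fixed in position $0$, and all other vertices are free. Put $\nu_j=(3^{r-j+1}-1)/2$ and $M=5L3^r$, and note that $\sum_{j=1}^r\nu_j=K_r/4<3^r$. Define

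$$\Psi=\sum_{j=1}^r\Big(M\big(U(\xi^j)-1+2B_6+2B_{1-L}\big)+2\nu_jQ\Big),$$

where $\xi^j$ is the partition of wheel $j$, and the $j$-th term is evaluated at $(\xi^{j-1},\xi^j)$.

We check that $\Psi$ is the uncut weight of a graph, up to a constant. A triangle has three uncut edges if its vertices agree, and one otherwise. So $2B_i+L$ counts the uncut edges among the cycle edges of the first wheel and the cross pairs $(\alpha,\alpha')$ whose *class* $\alpha'-3\alpha$ is $i-1$ or $i+2$ modulo $L$.

Cycle edges get positive weight, because the coefficients in $Q$ have positive sum. The terms $-B_2$ and $-B_4$ subtract weight from the classes $1,4,3,6$. This is compensated by $B_{-1-L}$, $B_{5-L}$, $B_{1-L}$ and $B_{7-L}$, respectively. After deleting edges of weight zero, we obtain a graph of the stated size for which $\Phi-\Psi$ is constant.

*The good sets.* Call a partition *meshed* if all the coefficients of $M$ in $\Psi$ vanish. Meshed partitions correspond to vectors $(D_1,\dots,D_r)\in\{1,\dots,5\}^r$, through the positions $\varphi_0=0$ and $\varphi_j=3\varphi_{j-1}+D_j$. For them

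$$\Psi=2\sum_j\nu_j(4-D_j)=2K_r-2\sum_j\varphi_j. \tag{11}$$

Let the starting partition have all $D_j=1$, and let $S^*$ correspond to all $D_j=5$. The starting partition maximizes (11), with a value below $6\cdot3^r$. A partition that is not meshed has $\Psi\ge M-4L3^r\ge7\cdot3^r$. So the good sets are exactly the meshed ones.

The equation in (i) follows from (11). If some $D_j<5$, take the largest such $j$ and increase $\varphi_j$ by one. This is a single flip. It raises $D_j$ by one and, if $j<r$, lowers $D_{j+1}$ from $5$ to $2$. It therefore decreases $\Phi$ by two.

For (ii), let wheel $j$ move by $\Delta_j$ modulo $2L$, where $|\Delta_j|$ is the number of its flipped vertices. Then $D_j'-D_j\equiv\Delta_j-3\Delta_{j-1}\pmod{2L}$. The two sides differ by at most $4+3q<2L$, so they are equal. By induction $\varphi_j'-\varphi_j=\Delta_j$, and (11) gives (ii). □

### 4.2 The length of the runs

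**Theorem 2** *Let $r,q\ge1$ be integers and let $0<\varepsilon<1/2$ be rational. There is a program (DP) with $O(qr)$ variables and constraints, and with encoding length polynomial in $q$, $r$ and the size of $\varepsilon$, whose LP relaxation is bounded and has a unique, nondegenerate optimum. It has an admissible basis $N^*$ with the following properties.*

*(i) The tableau cut of $N^*$ has violation at least $(1-\varepsilon)\mathrm{OPT}$ and closes at least a fraction $1-\varepsilon$ of the gap. Every other tableau cut has violation at most $\varepsilon\,\mathrm{OPT}$ and, added alone, closes at most a fraction $\varepsilon$ of the gap.*

*(ii) Every run of the procedure ends in $N^*$, after exactly $3^{r+1}-2r-2$ pivots.*

*(iii) Suppose that a sequence of admissible bases leads from the optimal LP basis to $N^*$, exchanges at most $q$ rows in each step, and never has less than the initial violation. Then it has at least $3^r/q$ steps.*

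*(iv) One simplex pivot in CGLP, from the basis associated with the optimal LP basis, gives a cut with both guarantees stated for $N^*$ in (i).*

**Proof** Use the graph of Lemma 6, with $\theta=\varepsilon/10$ and $f(S)=1/2-|S\triangle S^*|$. By Lemma 3, the admissible bases are the sets $N_{\pm1}(S)$ and $N^*=N_0(S^*)$. Lemmas 4 and 5 give $(1-\theta)\theta/6\le\mathrm{OPT}\le\theta/6$, and (i) follows from Lemma 4.

By Lemma 4, an admissible basis with at least the initial violation is either $N^*$ or $N_{-1}(S)$ with $S$ good. A step in (iii) changes $S$ by at most $q$ vertices, and so changes $\Phi$ by at most $2q$. This proves (iii).

Let $S\ne S^*$ be good. By Lemmas 4 and 6, $N_{-1}(S)$ has an improving pivot, and every improving pivot is a flip that decreases $\Phi$ by two. So every run reaches $N_{-1}(S^*)$ after $K_r$ pivots. Its only possible continuation is the pivot to $N^*$, where it stops. This proves (ii).

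The initial CGLP basis consists of $u_0$, $v_0$ and one multiplier for each row of $N_{-1}(\emptyset)$. This multiplier is $u_j$ if $w_j>0$, $v_j$ if $w_j<0$, and either one if $w_j=0$. Replace $v_h$ by $v_{a_2}$. By (8), the new columns support the CGLP solution with $k=0$ and $S=\emptyset$. The rows of $N_0(\emptyset)$ and $\sigma$ are linearly independent, so the solutions of (1) on these $n+2$ columns form a line. The normalization selects one point of this line. Hence the new columns form a feasible basis, and Lemmas 4 and 5 give (iv). □

### 4.3 Bases that satisfy both terms

The set $N_0(\emptyset)$ used in (iv) is a basis of the small tableau, but its basic solution satisfies both terms. Theorem 2 of [8] only asks that a basis be nonsingular. However, the derivation of (2) and the column selection rule of [8] both need admissibility, so the procedure cannot use this basis.

One could extend the procedure by allowing every basis whose solution has $|\delta|<|\sigma|$, with the cut and violation given by Lemma 1. This defeats the particular programs above, but it does not remove the exponential lower bound.

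**Proposition 2** *For every integer $r\ge1$ and rational $0<\varepsilon<1/2$, there is a program with $O(r)$ variables and constraints on which every run of the extended procedure makes $K_r$ pivots and ends with violation at most $\varepsilon\,\mathrm{OPT}$.*

**Proof** In the program of Theorem 2 with $q=1$, replace $\omega$ by $a+T/\kappa$. This changes neither $\hat x$, nor CGLP, nor (10).

A basis allowed by the extended procedure has $\sigma\ne0$ at its solution, so it is among the sets examined in the proof of Lemma 3. Such a set one exchange away from $N_{-1}(S)$ is $N_1(S)$, or is obtained by a flip, or is $N_0(S)$, or has $|F|=1$ in Lemma 2. In the last two cases $(a,T)$ equals $(0,0)$ or $(1/\kappa,-1)$. Then $\omega(Z)=0$, so the set is not a basis at all. The runs are therefore those of Theorem 2 without their last pivot. □

## 5 A lower bound for non-improving pivots

In Theorem 2 every tableau cut separates $\hat x$, so a rule that accepts less than the initial violation can take a shortcut. We now exclude this too. The idea is to separate a point that is cut off only when $S$ is good, and to add rows that make this point the optimal vertex.

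**Theorem 3** *For every integer $r\ge1$ and rational $0<\varepsilon<1/2$, there is a rational program (DP) with $O(r)$ variables and constraints, a unique and nondegenerate LP optimum, and a separating basis $N^*$ such that:*

*(i) $\mathrm{viol}(N^*)\ge(1-\varepsilon)\mathrm{OPT}$, and every other admissible basis has violation at most $\varepsilon\,\mathrm{OPT}$.*

*(ii) Some run of the procedure ends in $N^*$.*

*(iii) Every sequence of pivots from the optimal LP basis to $N^*$ through separating bases has length at least $3^r$.*

We start from the forms (5) of Theorem 2, with $q=1$ and $\theta=\varepsilon/10$, and first prove two lemmas.

Define $X\in\mathbb R^{n+1}$ by $\sigma=1$, $t_e=1$ and $y_i=\bar y_i$ for all $e$ and $i$, together with

$$2H=\theta/\kappa-\eta\big(Y+R\Phi(\emptyset)+R/2\big),\qquad \kappa(a_1-a_2)=\delta.$$

Here $T=R\rho(E)$, $y_i\ge1/2$ and $Y\le p/2+T$. It follows that $0<H\le\theta/(2\kappa)$ and $|\delta-(a_1-a_2)|\le2\theta^2$. Thus $|a_1-a_2|\le2\theta$ and $|\delta|<1/2$. As $a=1/\kappa+H$, all rows are positive at $X$, and so is $\omega$. Lemma 5 applies with $\Gamma=\theta/\kappa-H\ge\theta/(2\kappa)$.

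**Lemma 7** *Measure violations at $X$. Then $N_{\pm1}(S)$ has positive violation if $S$ is good, and negative violation otherwise. On good sets this violation is at most $\theta\Gamma/6$, and it increases when $\Phi$ decreases. The violation of $N_0(S^*)$ is at least $(1-7\theta)\Gamma/6$.*

**Proof** At $X$ we have $\Lambda_S=Y+R\Phi(S)$, so (9) gives

$$-C_{\pm1}(S)=\eta R\big(\Phi(\emptyset)+1/2-\Phi(S)\big)-\eta\chi(S)\delta .$$

Since $|\chi(S)\delta|\le p<R/2$, the sign is as claimed. Decreasing $\Phi$ increases this numerator and decreases the denominator, which is that of (10). The numerator is at most $\theta^2$, so the violation is at most $\theta^3/2\le\theta\Gamma/6$. Finally, $-C_0(S^*)\ge\Gamma-3\theta^2\ge(1-6\kappa\theta)\Gamma$, and its denominator is at most $6+2\theta^2$. □

List the rows of $N_{-1}(\emptyset)$ as $s_1,\dots,s_n$, with the $t_e$ first. For $0\le i\le n$, let $Z_i$ be the point with $\sigma=1$, $s_j=s_j(X)$ for $j\le i$, and $s_j=0$ for $j>i$. Thus $Z_n=X$. Put

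$$\psi=(\kappa+\gamma)(\omega-2\gamma Y)-\sigma .$$

**Lemma 8** *Let $N=N_k(S)$ be admissible, with $S\ne\emptyset$.*

*(i) $\psi(Z_i)>0$ and $|\delta(Z_i)|<1$ for $0\le i\le n$.*

*(ii) $\psi<0$ at the basic solution of $N$.*

*(iii) Suppose that $Z\neq0$, that $\omega$ and all but one of the rows of $N$ vanish at $Z$, and that $\sigma(Z)\ge|\delta(Z)|$. Then $\psi(Z)<0$.*

**Proof** (i) We have $\psi(Z_0)=\gamma/\kappa$. At $Z_i$ with $i\ge1$, we have $T\ge R$ and $0\le Y\le p/2+T$. Hence $\omega-2\gamma Y\ge2T-3\gamma Y-\gamma p>1$, and $\psi>0$. At every $Z_i$ both $a_1$ and $a_2$ are nonnegative, so $|\delta|\le1/\kappa+H+2\theta^2<1$.

(ii) Scale the solution to $\sigma=1$. If $k=0$, then $\omega=\gamma/2$. If $k=\pm1$, then $\omega\le1/\kappa+\gamma|S|$. In both cases $Y=|S|\ge1$, so $\omega-2\gamma Y\le1/\kappa-\gamma$. The claim follows from $(\kappa+\gamma)(1/\kappa-\gamma)<1$.

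(iii) Let $s$ be the exceptional row. Since $N$ is a basis, $s(Z)\ne0$. Suppose first that $\sigma(Z)=0$, so that $\delta(Z)=0$. Then $s$ has coefficient zero in (8), and must be some $t_e$. This forces $a_1=a_2=h=0$ and

$$\omega(Z)=T_e\Big(2+\gamma\sum_{i\in e\cap S}f_i\Big)\ne0,$$

a contradiction. So we may scale $Z$ to $\sigma=1$. There are three cases.

- If $s$ is $a_1$, $a_2$ or $h$, then $Y=|S|$.
- If $s=t_e$, then $\omega=0$ gives $|T_e|\le1$, and so $|Y|\le p+2$.
- If $s$ is $y_i$ or $\bar y_i$, then $|\delta|\le1$ gives $|y_i|\le2/\eta+p$, and the other components of $y$ are $0$ or $1$.

In all cases $|Y|\le3/\eta$. Therefore $\psi(Z)\le0.6(\kappa+\gamma)-1<0$. □

**Proof of Theorem 3** *The program.* Add a coordinate $\zeta$, and put $\hat X=(X,\omega(X))$. For a small $\tau>0$, define

$$\pi_0=\omega-\zeta,\qquad \pi_i=\pi_0+\tau^2\big(s_i-s_i(X)\sigma\big)\quad(1\le i\le n),\qquad \Omega=\pi_0+\tau\psi .$$

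The new program lives on the hyperplane $\Omega=1$ of $\mathbb R^{n+2}$. Its rows are the previous rows, $\zeta$, and the *added rows* $\mu_i\pi_i$ $(0\le i\le n)$, where $\mu_i>0$.

Replace $\delta$ by a nearby rational form $\delta'$ that lies in no proper subspace spanned by some of $\sigma,\pi_0,\zeta$ and the previous rows. There are only finitely many such subspaces. We first choose $\tau$ and $\delta'-\delta$ small enough for the claims below, and then choose the $\mu_i$. All parameters are rational. Criterion (7) applies with $\Omega$ and $\delta'$.

*A path from the optimal vertex.* Let $M_i$ consist of the added rows with indices $0,\dots,i$, together with $s_{i+1},\dots,s_n$. Its unique solution with $\sigma=1$ is $(Z_i,\omega(Z_i))$, where $\Omega=\tau\psi(Z_i)$. By Lemma 8(i), $M_i$ is an admissible basis.

Take the added rows as the structural variables and minimize their sum. The unique optimum is the solution of $M_n$. It is a positive multiple of $\hat X$, so all other rows are positive there. We may measure violations at $\hat X$, since this scales all of them by the same positive factor.

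Each $M_i$ is separating. To see this, first take $\delta'=\delta$, and let $\lambda,w$ belong to $N_{-1}(\emptyset)$. Substitute $s_j=s_j(X)\sigma+(\pi_j-\pi_0)/\tau^2$ for $j\le i$ in (8). This changes the value of (3) at $\hat X$ by

$$\sum_{j\le i}\big(w_j\delta(X)-|w_j|\big)s_j(X)\le0,$$

so the value remains negative. For general $\delta'$, the value depends continuously on $\delta'$. It does not depend on $\tau$ or $\mu$, because the span of $\pi_0,\dots,\pi_i$ does not, and these forms vanish at $\hat X$.

*Bases without added rows.* An admissible basis without added rows must contain $\zeta$. In the proof of Lemma 3, $\omega(Z)$ is nonzero in every case for the present $f$, and $|\delta(Z)|<1$ whenever $\omega(Z)>0$. So, for small $\tau$ and $\delta'-\delta$, these bases are exactly the sets $N\cup\{\zeta\}$ with $N$ admissible in the previous program. By continuity, the signs and strict comparisons of Lemma 7 are preserved. The basis $N^*=N_0(S^*)\cup\{\zeta\}$ has violation at least $(1-8\theta)\Gamma/6$, and the others have violation at most $2\theta\Gamma/6$.

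*No shortcuts.* We claim that, for small $\tau$ and $\delta'-\delta$, no admissible basis with an added row is one pivot away from an admissible basis $N_k(S)\cup\{\zeta\}$ with $S\ne\emptyset$.

Otherwise, one fixed such pivot exists along a sequence $(\tau,\delta')\to(0,\delta)$. Scale the basic solutions after that pivot to unit length, and pass to a limit $(Z,\zeta)$. Along the sequence we have $\sigma>|\delta'|$, $\pi_i=0$ for a fixed $i$, and $0<\Omega=\tau\psi+O(\tau^2)$. In the limit,

$$\sigma(Z)\ge|\delta(Z)|,\qquad \omega(Z)=\zeta,\qquad \psi(Z)\ge0.$$

In particular $Z\ne0$. If the pivot removes the row $\zeta$, then $Z$ is a positive multiple of the basic solution of $N_k(S)$, contrary to Lemma 8(ii). Otherwise $\omega(Z)=\zeta=0$, contrary to Lemma 8(iii). The claim is proved.

Now take a sequence as in (iii). The basis following its last basis with an added row has $S=\emptyset$. From there on, every pivot changes $S$ by at most one vertex, and $S$ stays good by Lemma 7. By Lemma 6, at least $K_r\ge3^r$ pivots remain. This proves (iii).

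*Scaling the added rows.* The $\mu_i$ affect only the normalization of the tableau cuts. In an admissible basis containing an added row, some added row has $w_j\ne0$. Otherwise $\delta'$ would lie in the span of $\sigma$ and at most $n$ rows that are not added rows. Likewise, in $M_i$ with $i\ge1$, the coefficient of $\pi_i$ is nonzero. Otherwise $\delta'$ would lie in the span of $\sigma$, $\pi_0$ and the $s_j$ with $j\ne i$.

The coefficient of the row $\mu_i\pi_i$ is proportional to $1/\mu_i$. We can therefore choose $\mu_0$ so small that, whenever all $\mu_i\le\mu_0$, every admissible basis with an added row has smaller violation than $N_{-1}(\emptyset)\cup\{\zeta\}$. Then choose $\mu_1,\dots,\mu_n\le\mu_0$ in turn so that $\mathrm{viol}(M_i)<\mathrm{viol}(M_{i-1})$. The sequence

$$M_n,\ \dots,\ M_0,\ N_{-1}(\emptyset)\cup\{\zeta\}$$

is improving. By Lemmas 6 and 7, it extends by improving pivots to $N^*$, which is the best admissible basis. This proves (ii).

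*The optimum of CGLP.* Let $\delta'\to\delta$ and $\mu\to0$, with $\tau\le1$, and take a limit of optimal CGLP solutions. The added rows disappear from (1), and the two multipliers of $\zeta$ become equal. Deleting all these multipliers does not decrease the violation. It leaves a solution of (1) for the previous program, with multiplier sum at most one. By Lemma 5, its violation is at most $\Gamma/6$.

Hence the parameters above can also be taken so small that $\mathrm{OPT}\le(1+\theta)\Gamma/6$. Together with $\mathrm{OPT}\ge\mathrm{viol}(N^*)\ge(1-8\theta)\Gamma/6$, and the bound $2\theta\Gamma/6$ for all other admissible bases, this gives (i). □

## 6 Final remarks

For split disjunctions, a pivot in the small tableau can replace a sequence of CGLP pivots. For general two-term disjunctions the relation can be reversed, by an exponential factor and for every pivot rule. The pivot bounds and PLS-completeness also hold for a single complementarity constraint between two surplus variables. Indeed, adding the rows $g_1\ge0$ and $g_2\ge0$ turns the disjunction into $g_1g_2=0$, and no admissible basis contains either row.

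These are worst-case results. The programs have coefficients of very different magnitudes, and they use the dependence of the standard normalization on scaling, which is studied in [6]. The path bound in Theorem 3(iii) does not involve the normalization, but the comparison in Theorem 3(i) does. We have not bounded the encoding length in that theorem. We do not know whether exponential bounds hold when all coefficients are small integers.
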